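\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{One exploitative player among many random players\\ in the mis\`ere search game on a path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mis\`ere search game on a path, players take turns to guess among $n$ integers, are told `higher' or `lower', and try to avoid a hidden mine. Andrews solved the game between an exploitative player and one opponent who guesses uniformly at random. We ask what skill is worth in a circle with $k$ such opponents. We prove that the optimal losing probability converges as $n\to\infty$, and that the limit is $(\ln 2+o(1))/k$ as $k\to\infty$. If the aim is to find the hidden number, the constant is $2\ln 2$. Both constants are attained by explicit strategies that switch between the end and the middle of the range. When $k$ and $(\ln n)/k^2$ both tend to infinity, the strategy that is optimal against one opponent loses with probability $(1+o(1))/k$, while optimal mis\`ere play makes the player sitting opposite asymptotically twice as likely to lose as the exploitative player. We also find the asymptotic value of the game when $\ln n$ is of order $k^2$.
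\end{abstract}

\section{Overview and main results}

\subsection{Introduction and definitions}

Boppana and Lewis \cite{BL} introduced a game in which two players search a tree for a uniformly random target vertex. On a long path, they showed that an exploitative player beats a uniformly random opponent with probability tending to $(1+e^{-2})/2$. Andrews \cite{A} studied the mis\`ere version, where the target is a mine and whoever guesses it loses. He found that the exploitative player should always guess the second number from an end of the range, and then loses with probability tending to $0.4011\ldots$.

We ask whether this advantage survives in a crowd. There are $m=k+1$ players in a circle, with seats numbered modulo $m$. The exploitative player $X$ has seat $0$ and starts. The mine is uniform on $\{1,\dots,n\}$. The players guess in turn among the remaining candidates, and after each miss everyone learns whether the mine is higher or lower. Each of the $k$ opponents guesses uniformly at random. The game ends when the mine is guessed. (Andrews mentions a different game for several players, with eliminations and hidden guesses, which we do not consider.)

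A \emph{strategy} for $X$ specifies, for each $j$, which of $j$ remaining candidates to guess. By backward induction, $X$ gains nothing from randomising or from using the history. Let $A$ be the seat that guesses the mine, and put $L_a=\PP(A\equiv a)$. Let $\ell_k(n)$ and $w_k(n)$ be the minimum and maximum of $L_0$ over all strategies. These are the optimal losing probability in mis\`ere play and the optimal winning probability in normal play. We write $\|x\|$ for the distance from $x$ to the nearest integer.

One might expect skill to become worthless as $k$ grows. A guess by $X$ changes the logarithm of the range by a bounded amount on average, and the opponents add noise of order $\sqrt k$ before $X$ plays again. We show that $X$ nevertheless removes about $31\%$ of the risk $1/m$ of an average seat, by accumulating small gains over roughly $k$ rounds.

The earlier results \cite{A,BL} are the case $k=1$, and we know of none for $k\geq2$. When every player is random, $A$ is a depth in a random binary search tree, reduced modulo $m$; these residues were studied by Janson \cite{J}. Our limiting problem is to minimise or maximise the density at a point of a Brownian motion with bounded drift. Such problems are known to be solved by `bang-bang' drifts \cite{QZ,BK}, and Kr\"uhner and Xu \cite{KX} obtain density bounds from doubly reflected Brownian motion, which is the process behind our formula \eqref{Psi}. Our work lies in reducing the game to this problem at the level of a single seat. A weak limit is not enough for that, since point probabilities of controlled random walks can be far larger than their diffusive scale suggests \cite{GPZ}.

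\subsection{Main results}

\begin{theorem}\label{main}
For every $k\geq1$, the limits $\ell_k=\lim_{n\to\infty}\ell_k(n)$ and $w_k=\lim_{n\to\infty}w_k(n)$ exist. They satisfy
$$\lim_{k\to\infty}k\ell_k=\ln2,\qquad \lim_{k\to\infty}kw_k=2\ln2.$$
\end{theorem}

The \emph{steering strategy} is defined as follows. When $j$ candidates remain, $X$ computes the fractional part of
$$\frac{2\ln(j+1)}{k+\ln2}.$$
If it is less than $1/2$, then $X$ guesses the smallest candidate, and otherwise $X$ guesses a median candidate. The \emph{reversed steering strategy} exchanges the two cases.

For real $\beta$ and $j\geq1$, put $\gamma_j=2\pi^2j^2+\beta^2/2$ and
$$\phi_j(\theta)=e^{-\beta\|\theta\|}\Big(\cos(2\pi j\|\theta\|)+\frac{\beta}{2\pi j}\sin(2\pi j\|\theta\|)\Big).$$
For $t>0$, define
\begin{equation}\label{Psi}
\Psi_\beta(t,\theta)=\frac{\beta}{e^\beta-1}+\sum_{j\geq1}\frac{4\pi^2j^2}{\gamma_j}e^{-\gamma_jt}\phi_j(\theta),
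\end{equation}
where the first term is read as $1$ when $\beta=0$.

\begin{theorem}\label{window}
Fix $\delta>0$. As $k\to\infty$, uniformly over $n$ with $\ln n\geq\delta k^2$,
\begin{align*}
k\ell_k(n)&=\Psi_{\ln2}\Big(\frac{2\ln n}{k^2},\frac{2\ln n}{k+\ln2}\Big)+o(1),\\
kw_k(n)&=\Psi_{-\ln2}\Big(\frac{2\ln n}{k^2},\frac{2\ln n}{k+\ln2}\Big)+o(1).
\end{align*}
With the same uniformity, the steering strategy has $L_0=\ell_k(n)+o(1/k)$, and the reversed steering strategy has $L_0=w_k(n)+o(1/k)$.
\end{theorem}

Neither kind of guess gives an advantage when used alone. The next theorem covers both Andrews's strategy and ordinary bisection.

\begin{theorem}\label{fixed}
Fix a strategy, independent of $k$, which guesses the $i(j)$th of $j$ candidates, where $i(j)/j$ converges as $j\to\infty$. If $k\to\infty$ and $(\ln n)/k^2\to\infty$, then $kL_0\to1$.
\end{theorem}

Finally, we determine who bears the risk that $X$ avoids.

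\begin{theorem}\label{seats}
Let $k\to\infty$ and $(\ln n)/k^2\to\infty$, and let $X$ use any strategies for which $kL_0\to\ln2$, such as optimal mis\`ere strategies. If $1\leq a\leq k$, $a\to\infty$ and $a/k\to x$, then
$$kL_a\to4^{\min(x,1-x)}\ln2.$$
\end{theorem}

Section 2 proves that the limits in Theorem \ref{main} exist. Section 3 compares the losing probabilities of nearby seats, which lets us replace one seat by a smooth average of seats. Section 4 evaluates these averages and proves the four theorems.

\section{A fixed number of random players}

\begin{proposition}\label{limit}
For each $k\geq1$, the sequences $\ell_k(n)$ and $w_k(n)$ converge as $n\to\infty$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{limit}]
Let $f_r(n)$ be $n$ times the optimal losing probability when there are $n$ candidates and $r$ random guesses come before the next turn of $X$. Put $f_r(0)=0$. For $n\geq1$,
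\begin{equation}\label{bellman}
f_0(n)=1+\min_{i+j=n-1}\big(f_k(i)+f_k(j)\big),\qquad nf_r(n)=2\sum_{i<n}f_{r-1}(i)\quad(1\leq r\leq k).
\end{equation}
Write $g_r(n)=f_r(n+1)-f_r(n)$. Differencing the second equation twice gives
\begin{equation}\label{avg}
(n+2)g_r(n+1)=ng_r(n)+2g_{r-1}(n)\qquad(1\leq r\leq k).
\end{equation}
In the first equation, we may add one to the larger part of an optimal split for $n$, or subtract one from the larger part of an optimal split for $n+1$. Hence $g_0(n)$ lies between two values $g_k(j)$ with $n/2-1\leq j\leq n-1$. This also holds with a maximum in \eqref{bellman}, so the rest of the proof covers both games.

For $n\geq2$, let $\underline g(n)$ and $\overline g(n)$ be the least and greatest values of $g_r(i)$ with $1\leq r\leq k$ and $n\leq i\leq3n$. By induction on $i$, every $g_r(i)$ with $i\geq3n$ and $0\leq r\leq k$ lies between them. Put $u_r(i)=g_r(i)-\underline g(n)$ and $x=u_k(3n)$. For $i\geq i_0\geq3n$ and $r\geq1$, equation \eqref{avg} gives
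$$i(i+1)u_r(i)=i_0(i_0+1)u_r(i_0)+\sum_{j=i_0}^{i-1}2(j+1)u_{r-1}(j),$$
in which all terms are non-negative.

Let $K=7\cdot2^k$. For some $c>0$ depending only on $k$, we have $u_k(i)\geq cx$ on $[3n,3Kn]$, and so $u_0(i)\geq cx$ on $[7n,3Kn]$. Induction on $r$ gives $u_r(i)\geq2^{-r}cx$ on $[7\cdot2^rn,3Kn]$. Thus
$$\underline g(Kn)\geq\underline g(n)+2^{-k}c\big(g_k(3n)-\underline g(n)\big).$$
The symmetric bound holds for $\overline g$. So $\overline g-\underline g$ shrinks by a factor $1-2^{-k}c$ from $n$ to $Kn$. Therefore $g_0(n)$ converges, and so does $f_0(n)/n$.
\end{proof}

\section{Nearby seats under an arbitrary strategy}

From now on $k$ is sufficiently large. We write $C$ and $c$ for positive absolute constants, and $C_\delta$ for constants depending only on $\delta$. Their values may change between occurrences. All estimates are uniform over strategies.

The \emph{size} of a range is its number of candidates plus one, so the initial size is $N=n+1$. Guessing the $I$th candidate splits size $M$ into sizes $I$ and $M-I$. Continuing play in both parts after every guess produces a random binary tree, independent of the mine. It has $N$ leaves, and one internal vertex for each possible mine. Thus $nL_a$ is the expected number of internal vertices whose depth is congruent to $a$.

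Let $N=Y_0>Y_1>\cdots$ be the sizes along the path to a uniformly chosen leaf, and keep $Y_s=1$ once the leaf is reached. After a guess, this chain enters each part with probability proportional to its size. If the guess at size $M$ is made by $X$, the next size is therefore at most $J$ with probability at most $2J/M$. If it is made by a random player, then
\begin{equation}\label{step}
\PP(Y_{s+1}\leq J\mid Y_s=M)=\frac{J(J+1)}{M(M-1)}\qquad(1\leq J<M).
\end{equation}
Define
\begin{gather*}
\nu_a(J)=\PP(Y_s=J\text{ for some }s\equiv a)\quad(J\geq2),\\
T_J=\min\{s:Y_s\leq J\},\qquad q_a(J)=\PP(T_J\equiv a),\qquad p_J=\frac2{J+1}.
\end{gather*}
A vertex of size $J$ lies on the chosen path with probability $J/N$, so
\begin{equation}\label{Lnu}
L_a=\frac N{N-1}\sum_{J=2}^N\frac{\nu_a(J)}J.
\end{equation}
By \eqref{step}, a random step from above $J$, conditioned to land at or below $J$, lands at $J$ with probability $p_J$. Hence, for $a\not\equiv1$,
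\begin{equation}\label{Lq}
\nu_a(J)=p_Jq_a(J)\quad(2\leq J<N),\qquad L_a=\sum_{J=2}^{N-1}\frac{2q_a(J)}{J(J+1)}+O(1/N).
\end{equation}

Let $\xi_2,\xi_3,\dots$ be independent Bernoulli variables with means $p_2,p_3,\dots$, and put $S_{J,H}=\xi_{J+1}+\dots+\xi_H$. Such sums describe the depth of a leaf in a random binary search tree, a fact going back to Lynch \cite{L}. We will treat the guesses of $X$ as a perturbation of them. Write $\nabla f(x)=f(x)-f(x-1)$ and
$$\omega(J)=\frac1m+\frac1{\sqrt{1+\ln(N/J)}}.$$

\subsection{Results}

\begin{proposition}\label{kernel}
Let $1\leq J\leq H$ and $\Lambda=\ln(H/J)$. For $r\in\{0,1\}$ and every integer $x$,
$$|\nabla^r\PP(S_{J,H}=x)|\leq\frac{C(1+\Lambda)^{(1-r)/2}}{1+\Lambda+(x-2\Lambda)^2}.$$
\end{proposition}

\begin{proposition}\label{density}
We have $q_0(J)\leq C\omega(J)$ for $1\leq J<N$.
\end{proposition}

\begin{proposition}\label{regular}
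Fix $\delta>0$ and suppose that $\ln N\geq\delta k^2$. For $1\leq a,a'\leq m$, where seat $m$ is the seat of $X$,
$$mL_a\leq C_\delta,\qquad m|L_a-L_{a'}|\leq C_\delta\left(\Big\|\frac{a-a'}m\Big\|^{1/3}+\frac1{\sqrt a}+\frac1{\sqrt{a'}}\right).$$
Also, $\E f(A/m)=\E f(T_1/m)+o(1)$ as $k\to\infty$, uniformly in such $N$, for each continuous function $f$ on $\mathbb R/\mathbb Z$.
\end{proposition}

\subsection{Proofs of Propositions \ref{kernel} to \ref{regular}}

\begin{proof}[Proof of Proposition \ref{kernel}]
The mean of $S_{J,H}$ is $\lambda=2\Lambda+O(1)$. Let $\Phi_I$ be the characteristic function of $\xi_I-p_I$, and let $\Phi=\prod_{J<I\leq H}\Phi_I$. Since $p_I\leq2/3$, for $|y|\leq\pi$ we have
$$|\Phi_I(y)|\leq e^{-cp_Iy^2},\qquad|\Phi_I'(y)|\leq p_I|y|,\qquad|\Phi_I''(y)|\leq p_I.$$
By the product rule, $|\Phi|$, $|\Phi'|$ and $|\Phi''|$ are at most $Ce^{-c\lambda y^2}$ times $1$, $\lambda|y|$ and $\lambda+\lambda^2y^2$, respectively. Now
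$$\nabla^r\PP(S_{J,H}=x)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{iy})^r\Phi(y)e^{-i(x-\lambda)y}\,dy.$$
Taking absolute values gives the bound $C(1+\lambda)^{-(1+r)/2}$. Integrating by parts twice gives the bound $C(1+\lambda)^{(1-r)/2}(x-\lambda)^{-2}$, as the boundary terms cancel by periodicity. The smaller of these two bounds gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{density}]
Let $\kappa\geq1$ be the least number such that $q_0(J)\leq\kappa\omega(J)$ for all $1\leq J<N$. We will show that $\kappa\leq C+\kappa/2$.

\textbf{An exact identity.} The time $T_{J-1}$ equals $T_J+1$ if the chain visits $J$, and equals $T_J$ otherwise. Hence $q_a(J-1)=q_a(J)+\nu_{a-1}(J)-\nu_a(J)$. Put $\zeta(J)=\nu_1(J)-p_Jq_1(J)$. For $2\leq J<N$, equation \eqref{Lq} turns this into
$$q_a(J-1)=(1-p_J)q_a(J)+p_Jq_{a-1}(J)+\zeta(J)(\mathbf 1_{a\equiv2}-\mathbf 1_{a\equiv1}).$$
Let $b_{J,H}(x)=\PP(S_{J,H}\equiv x)$. Iterating from $H$ down to $J$, where $1\leq J\leq H<N$, gives
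\begin{equation}\label{duhamel}
q_a(J)=\widetilde q_a-\sum_{I=J+1}^H\zeta(I)\nabla b_{J,I-1}(a-1),\qquad\widetilde q_a=\sum_{i=1}^mq_i(H)b_{J,H}(a-i).
\end{equation}
Write $\Lambda=\ln(H/J)$. Summing Proposition \ref{kernel} over a residue class yields
\begin{equation}\label{smooth}
\widetilde q_a\leq\frac C{\sqrt{1+\Lambda}}+\frac Cm,\qquad|\widetilde q_a-\widetilde q_{a-1}|\leq\frac C{1+\Lambda}+\frac C{m\sqrt{1+\Lambda}}.
\end{equation}

\textbf{The size of the perturbation.} For $K\leq M\leq N$ we have $\omega(K)\leq\omega(M)\leq(M/K)^{1/2}\omega(K)$. In particular, $K/N\leq\omega(K)$. So for an integer $1\leq K<N$, the expected number of guesses by $X$ that take the chain from above $K$ to at most $2K$ is at most
$$\sum_{M>K}\nu_0(M)\frac{4K}M\leq\frac{4K}N+C\kappa\omega(K)\sum_{M>K}\frac{K^{1/2}}{M^{3/2}}\leq C\kappa\omega(K).$$
This expectation bounds $\sum_{K<I\leq2K}\nu_1(I)$, and it also bounds each $q_1(I)$ with $K<I\leq2K$. As $\sum_{K<I\leq2K}p_I\leq2$, we obtain
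\begin{equation}\label{block}
\sum_{K<I\leq2K,\ I<N}\big(\nu_1(I)+|\zeta(I)|\big)\leq C\kappa\omega(K).
\end{equation}

\textbf{Its effect on seat $a$.} Take $1\leq a\leq m$, and divide the sum over $I$ in \eqref{duhamel} into blocks $2^iJ<I\leq2^{i+1}J$. The bound in Proposition \ref{kernel} varies by at most a constant factor on each block, and $\nabla\PP(S_{J,I-1}=x)=0$ for $x<0$. Thus
$$|q_a(J)-\widetilde q_a|\leq C\kappa\omega(H)\sum_{j\geq0}F(a-1+jm),\qquad F(x)=\int_0^{1+\Lambda}\frac{dy}{1+y+(x-2y)^2}.$$
Splitting the integral at $y=x/4$ shows that $F(x)\leq C(1+x)^{-1/2}$ for all $x\geq0$. For $x>4(1+\Lambda)$ we also have $F(x)\leq4(1+\Lambda)/x^2$. The term $j=0$ is therefore at most $Ca^{-1/2}$. Among the terms with $j\geq1$, those with $x\leq4(1+\Lambda)$ sum to at most $C\sqrt{1+\Lambda}/m$, and the others sum to at most $C/m$. Hence
\begin{equation}\label{error}
|q_a(J)-\widetilde q_a|\leq C\kappa\omega(H)\Big(\frac1{\sqrt a}+\frac{\sqrt{1+\Lambda}}m\Big).
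\end{equation}

\textbf{The choice of $H$.} For $0<\eps\leq1$, take
\begin{equation}\label{H}
H=\lfloor Je^{\Lambda^*}\rfloor,\qquad\Lambda^*=\min\{\eps^2m^2,\tfrac12\ln(N/J)\}.
\end{equation}
Then $J\leq H<N$, $\Lambda^*-\ln2\leq\Lambda\leq\Lambda^*$ and $\omega(H)\leq\sqrt2\,\omega(J)$. With $a=m$, estimates \eqref{smooth} and \eqref{error} give
$$q_0(J)/\omega(J)\leq C/\eps+C\kappa(m^{-1/2}+\eps).$$
Choose $\eps$ to be a small absolute constant. For large $k$ the last term is at most $\kappa/2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{regular}]
We may assume that $\delta\leq1$. Let $J\leq\sqrt N$ and $0<\eps\leq\sqrt\delta/4$. In \eqref{H} we then have $\Lambda^*=\eps^2m^2$ and $\omega(H)\leq C_\delta/m$. Since $\kappa\leq C$, estimates \eqref{smooth} and \eqref{error} give $mq_a(J)\leq C_\delta/\eps$ and
$$m|q_a(J)-q_{a'}(J)|\leq C_\delta\Big(\eps+\eps^{-2}\Big\|\frac{a-a'}m\Big\|+\frac1{\sqrt a}+\frac1{\sqrt{a'}}\Big).$$
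Use $\eps=\sqrt\delta/4$ in the first bound. For $a\neq a'$, use $\eps=(\sqrt\delta/4)\|(a-a')/m\|^{1/3}$ in the second. Now sum over $J$ in \eqref{Lq}, where the terms with $J>\sqrt N$ contribute only $O(N^{-1/2})$. This proves both inequalities for seats other than $1$.

For seat $1$, equations \eqref{Lnu} and \eqref{block} give
$$L_1\leq C\sum_{i\geq0,\ 2^i<N}2^{-i}\omega(2^i)\leq C\omega(1)\leq C_\delta/m.$$
The second inequality follows from the first when $a$ or $a'$ is $1$.

Seat $1$ contributes $o(1)$ to each side of
$$\E f(A/m)=\sum_{J=2}^{N-1}\frac2{J(J+1)}\E f(T_J/m)+o(1),$$
so this identity follows from \eqref{Lq}. The weights $2/(J(J+1))$ sum to $1$ over $J\geq2$, and $0\leq T_1-T_J<J$. The last assertion now follows from the uniform continuity of $f$.
\end{proof}

\section{The exploitative player against many random players}

Fix $\delta>0$ and assume that $\ln N\geq\delta k^2$. In this section, $o(1)$ refers to $k\to\infty$ and is uniform over such $N$ and over strategies.

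Fix also $h\in[0,\ln2]$ and put $D=k/2+h$. Give each size $M$ a \emph{time} and a \emph{phase},
$$t(M)=\frac{\ln M}{kD},\qquad\theta(M)=\frac{\ln M}D\in\mathbb R/\mathbb Z.$$
If $X$ splits size $M$ in the proportions $p$ and $1-p$, define
$$\eta(M)=-p\ln p-(1-p)\ln(1-p)\in[0,\ln2],\qquad v(M)=2(\eta(M)-h).$$
We will see that the phase behaves like a Brownian motion with drift $-v$, and that its final value approximates $A/m$ in distribution.

Let $\mu$ be the measure giving mass $\nu_0(M)/k$ to each size $M\leq N$ with $\ln M>2k$. In integrals against $\mu$, the quantities $t$, $\theta$ and $v$ are evaluated at $M$. For $0<\eps<1$, let $B_\eps$ be the set of sizes with $\|2\theta\|\leq\eps$ or $t\notin[\eps,1/\eps]$.

A \emph{test function} $\psi(t,\theta)$ is a constant plus a finite sum of terms $e^{-\gamma t}g(\theta)$. Here $\gamma\geq1$, and $g$ is $C^1$ on $\mathbb R/\mathbb Z$ and smooth on each of $[0,\frac12]$ and $[\frac12,1]$. At $0$ and $\frac12$, second derivatives are taken from the right.

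Finally, let $\sigma(\theta)$ be $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$, and define
$$G_\beta g=\tfrac12g''+\beta\sigma g',\qquad\rho_\beta(\theta)=\frac\beta{e^\beta-1}e^{2\beta\|\theta\|},\qquad\chi_j(\theta)=e^{-\beta\|\theta\|}\sin(2\pi j\theta).$$

\subsection{Results}

\begin{proposition}\label{round}
Suppose that $X$ has a turn at size $M$ with $\ln M>2k$. Let $M'$ be the size $m$ steps later, and put $Z=D^{-1}\ln(M/M')-1$. Then
$$\E Z=\frac{v(M)}k+O(k^{-2}),\qquad\E Z^2=\frac1k+O(k^{-2}),\qquad\E Z^6=O(k^{-3}),\qquad\E e^{2|Z|}=O(1).$$
\end{proposition}

\begin{proposition}\label{occupation}
We have $\int e^{-t}\,d\mu\leq C$ and $\int_{B_\eps}e^{-t}\,d\mu\leq C(\eps+1/k)^{1/3}$.
\end{proposition}

\begin{proposition}\label{ito}
For every fixed test function $\psi$,
$$\E\psi(0,A/m)=\psi(t(N),\theta(N))+\int\big(\tfrac12\psi_{\theta\theta}-v\psi_\theta-\psi_t\big)\,d\mu+o(1).$$
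\end{proposition}

\begin{proposition}\label{tests}
Fix a real number $\beta$.
\begin{enumerate}
\item The functions $\phi_j$ and $\chi_j$ are eigenfunctions of $G_\beta$ with eigenvalue $-\gamma_j$, and have mean zero under the probability density $\rho_\beta$. Together with $1$, they span a dense subspace of $C(\mathbb R/\mathbb Z)$.
\item There are test functions $\psi_d$, for $d\geq1$, with $\partial_t\psi_d=G_\beta\psi_d$ and $\sigma\partial_\theta\psi_d\leq0$, such that $f_d=\psi_d(0,\cdot)$ is a probability density converging weakly to the point mass at $0$. As $d\to\infty$, we have $\psi_d\to\Psi_\beta$ and $\partial_\theta\psi_d\to\partial_\theta\Psi_\beta$, uniformly for $t$ bounded away from $0$.
\item The derivative $\partial_\theta\Psi_\beta$ is non-zero whenever $t>0$ and $\|2\theta\|>0$.
\end{enumerate}
\end{proposition}

\subsection{Proofs of Propositions \ref{round} to \ref{tests}}

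\begin{proof}[Proof of Proposition \ref{round}]
We couple the chain with a product of random factors. At a random player's step, let $V_s=e^{-E_s}$, where the $E_s$ are independent exponential variables of rate $2$. Let $Y_{s+1}$ be the least $J\geq1$ with $J(J+1)\geq V_s^2Y_s(Y_s-1)$. Since $V_s^2$ is uniform on $[0,1]$, this has the law \eqref{step}. The inequalities $(J-1)^2\leq V_s^2Y_s^2$ and $(J+\frac12)^2\geq V_s^2(Y_s-\frac12)^2$ show that $|Y_{s+1}-V_sY_s|\leq1$. At a step of $X$, put $V_s=Y_{s+1}/Y_s$. All the factors are at most $1$, so
\begin{equation}\label{couple}
|Y_{s+j}-Y_sV_s\cdots V_{s+j-1}|\leq j.
\end{equation}

Over the given round, the product of the factors is $e^{-\tau-\Gamma}$. Here $\tau$ comes from $X$, and $\Gamma$ is an independent sum of $k$ exponential variables, with mean $k/2$ and variance $k/4$. We have $\E\tau=\eta(M)$ and $\E e^{\tau/2}=\sqrt p+\sqrt{1-p}\leq\sqrt2$. It follows that $Z_0=(\tau+\Gamma)/D-1$ satisfies all four estimates, and that
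\begin{equation}\label{tail}
\PP(\tau+\Gamma\geq x)\leq\sqrt2\,(4/3)^ke^{-x/2}.
\end{equation}
On the event $\tau+\Gamma\leq k$, equation \eqref{couple} and $M>e^{2k}$ give $Z=Z_0+O(e^{-k})$. The complementary event has probability $O(e^{-ck})$. Since $M'\geq1$, equation \eqref{couple} always gives
\begin{equation}\label{drop}
0\leq\ln(M/M')\leq\tau+\Gamma+\ln(m+1),
\end{equation}
and so $|Z|\leq|Z_0|+C$. By the Cauchy--Schwarz inequality, the complementary event makes an exponentially small contribution to each expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{occupation}]
For an integer $u$ with $0\leq u\leq\ln N$, put
$$x_u=k^{-2}e^{-u/(kD)},\qquad W_u=1+k(1+\ln N-u)^{-1/2}.$$
By \eqref{Lq} and Proposition \ref{density}, the sizes with $u\leq\ln M<u+1$ contribute at most $Cx_uW_u$ to $\int e^{-t}d\mu$. This bound includes the mass $1/k$ at $M=N$. We have $\sum x_u\leq C$. Separating the $k^2$ largest values of $u$ from the others, we also have
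$$\sum_ux_uW_u^{3/2}\leq C+Ck^{-1/2}\sum_{1\leq j\leq k^2}j^{-3/4}\leq C.$$
In any interval of length $D$, at most $C(\eps D+1)$ values of $u$ arise from sizes with $\|2\theta\|\leq\eps$. These have total $x_u$-weight at most $C(\eps+1/k)$. The values arising from $t\notin[\eps,1/\eps]$ satisfy the same bound. H\"older's inequality, with exponents $3/2$ and $3$, proves both assertions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ito}]
Constants in this proof may depend on $\psi$. Let $s_*$ be the first multiple of $m$ with $\ln Y_{s_*}\leq2k$, and put $M_*=Y_{s_*}$.

\textbf{The rounds before $s_*$.} A round starting at size $M$ moves $(t,\theta)$ to $(t-(1+Z)/k,\theta-Z)$. The new time is non-negative, so the derivatives of $\psi$ at intermediate times are $O(e^{-t+|Z|})$. By Taylor's theorem, the change in $\psi$ is
$$-\psi_t/k-Z\psi_\theta+\tfrac12Z^2\psi_{\theta\theta}+R,$$
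where
$$|R|\leq Ce^{-t+|Z|}\Big(|Z|^3+\frac{|Z|}k+\frac1{k^2}+Z^2\,\mathbf 1_{2|Z|\geq\|2\theta\|}\Big).$$
The last term allows for a jump of $\psi_{\theta\theta}$ at $0$ or $\frac12$.

By Proposition \ref{round} and the Cauchy--Schwarz inequality, $\E|R|\leq Ce^{-t}/k$ for every $M$, and $\E|R|\leq Ce^{-t}\eps^{-1}k^{-3/2}$ for $M\notin B_\eps$. Sum the expected changes with weights $\nu_0(M)$. By Proposition \ref{occupation}, the total error is at most $C\eps^{-1}k^{-1/2}+C(\eps+1/k)^{1/3}$. Since $\eps$ is arbitrary,
\begin{equation}\label{telescope}
\E\psi(t(M_*),\theta(M_*))=\psi(t(N),\theta(N))+\int\big(\tfrac12\psi_{\theta\theta}-v\psi_\theta-\psi_t\big)\,d\mu+o(1).
\end{equation}

\textbf{The remaining steps.} The sum of $\nu_0(M)$ over $u\leq\ln M<u+1$ is bounded, by \eqref{Lq}. So \eqref{tail} and \eqref{drop} give
$$\PP(M_*=1)\leq C\sum_{u\geq2k}\sqrt m\,(4/3)^ke^{-u/2}=o(1).$$
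Condition on a value $M_*>1$, and write $U=\ln M_*\leq2k$. At most five of the next $5k$ steps belong to $X$, and for each of them $-\ln V_s$ has conditional mean at most $\ln2$. Apply Kolmogorov's inequality to the other steps. With probability $1-o(1)$,
$$|\ln(V_{s_*}\cdots V_{s_*+j-1})+j/2|\leq k^{2/3}\qquad\text{for all }j\leq5k.$$
On this event, \eqref{couple} shows that $Y_{s_*+j}>1$ for $0\leq j\leq2U-4k^{2/3}$, and that $Y_{s_*+j}\leq5k+1$ for $j=\lceil2U+2k^{2/3}\rceil$.

A random step from size $M\geq2$ leads to mean size $(2M-1)/3$, so it multiplies the mean of $Y_s-1$ by at most $2/3$. A chain at size at most $5k+1$ therefore reaches $1$ within $k^{2/3}$ further steps with probability $1-o(1)$. Consequently $T_1-s_*=2U+O(k^{2/3})$ with probability $1-o(1)$.

Since $m$ divides $s_*$ and $2U/m=U/D+O(1/k)$, we conclude that $\|T_1/m-\theta(M_*)\|\to0$ in probability. Also $t(M_*)=O(1/k)$. The left side of \eqref{telescope} is thus $\E\psi(0,T_1/m)+o(1)$, and Proposition \ref{regular} lets us replace $T_1$ by $A$.
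\end{proof}

\begin{proof}[Proof of Proposition \ref{tests}]
\textbf{Part 1.} Direct differentiation shows that $\phi_j$ and $\chi_j$ are $C^1$ on the circle, satisfy the eigenvalue equation, and are related by
\begin{equation}\label{derivative}
\phi_j'=-\frac{\gamma_j}{\pi j}\chi_j.
\end{equation}
Since $G_\beta g=(\rho_\beta g')'/(2\rho_\beta)$, eigenfunctions with distinct eigenvalues are orthogonal with weight $\rho_\beta$. In particular, $\phi_j$ and $\chi_j$ have mean zero. Sine polynomials are dense among odd continuous functions on the circle, and hence so is the span of the $\chi_j$. By \eqref{derivative}, the span of $1$ and the $\phi_j$ then approximates every even $C^1$ function. This proves density.

\textbf{Part 2.} Let
$$f_d(\theta)=c_d\int_{\|\theta\|}^{1/2}e^{-\beta y}\sin(2\pi y)\cos^{2d}(\pi y)\,dy,$$
with $c_d>0$ chosen so that $f_d$ has integral $1$. The constant $c_d$ grows at most polynomially, while the displayed integral is exponentially small when $\|\theta\|$ is bounded away from $0$. So $f_d$ converges weakly to the point mass at $0$.

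The function $\sin(2\pi y)\cos^{2d}(\pi y)$ is a sine polynomial of period $1$. By \eqref{derivative}, there is a finite expansion $f_d=\alpha_{d,0}+\sum_j\alpha_{d,j}\phi_j$. Define
$$\psi_d(t,\theta)=\alpha_{d,0}+\sum_j\alpha_{d,j}e^{-\gamma_jt}\phi_j(\theta).$$
Then $\partial_t\psi_d=G_\beta\psi_d$. On $0\leq\theta\leq\frac12$, the function $S=-e^{\beta\theta+\beta^2t/2}\partial_\theta\psi_d$ solves $S_t=\frac12S_{\theta\theta}$, vanishes at both endpoints, and is initially non-negative. The maximum principle gives $S\geq0$. As $\psi_d$ is even, $\sigma\partial_\theta\psi_d\leq0$ on the whole circle.

We have $\int_0^1\phi_j^2e^{2\beta\|\theta\|}d\theta=\gamma_j/(4\pi^2j^2)$. Orthogonality therefore gives
$$\alpha_{d,0}=\int_0^1f_d\rho_\beta\,d\theta,\qquad\alpha_{d,j}=\frac{4\pi^2j^2}{\gamma_j}\int_0^1f_d\phi_je^{2\beta\|\theta\|}\,d\theta.$$
These coefficients are bounded uniformly in $d$ and $j$, and converge to those in \eqref{Psi}. Dominated convergence gives the two uniform limits.

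\textbf{Part 3.} Put $z=e^{-2\pi^2t}$. For $0<\theta<\frac12$, equation \eqref{derivative} shows that $e^{\beta\theta+\beta^2t/2}\partial_\theta\Psi_\beta$ is the derivative in $\theta$ of
$$1+2\sum_{j\geq1}z^{j^2}\cos(2\pi j\theta)=\prod_{j\geq1}(1-z^{2j})\big(1+2z^{2j-1}\cos(2\pi\theta)+z^{4j-2}\big).$$
The equality is Jacobi's triple product identity. Each factor is positive and has negative derivative on this interval, so $\partial_\theta\Psi_\beta<0$ there. Evenness covers the other half of the circle.
\end{proof}

\subsection{Proofs of Theorems \ref{main} to \ref{seats}}

All four proofs use one identity. For fixed $\beta$ and $d$, Proposition \ref{regular} with $a'=m$ gives
$$\E f_d(A/m)=\frac1m\sum_{a=1}^mmL_a\,f_d(a/m)=mL_0+O\Big(C_\delta\int_0^1\|y\|^{1/3}f_d(y)\,dy\Big)+o(1).$$
The last integral tends to $0$ as $d\to\infty$. Now apply Proposition \ref{ito} to $\psi_d$. By Proposition \ref{tests}, its integrand is
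$$-(v+\beta\sigma)\partial_\theta\psi_d=(\beta+\sigma v)|\partial_\theta\psi_d|.$$
Since $t(N)\geq\delta$ and $L_0=o(1)$, we obtain
\begin{equation}\label{key}
kL_0=\Psi_\beta(t(N),\theta(N))+\int(\beta+\sigma v)|\partial_\theta\psi_d|\,d\mu+\mathcal E,\qquad\lim_{d\to\infty}\limsup_{k\to\infty}\,\sup|\mathcal E|=0.
\end{equation}
The supremum is over all strategies and all $N$ with $\ln N\geq\delta k^2$. The identity holds for any fixed real $\beta$ and any fixed $h\in[0,\ln2]$.

\begin{proof}[Proof of Theorem \ref{window}]
Take $h=\frac12\ln2$, so that $|v|\leq\ln2$ for every strategy. With $\beta=\ln2$, the integral in \eqref{key} is non-negative. Every strategy therefore has
$$kL_0\geq\Psi_{\ln2}(t(N),\theta(N))-o(1).$$
For sizes $M>e^{2k}$, an extreme guess has $\eta=o(1)$ and a median guess has $\eta=\ln2-o(1)$. The steering strategy thus has $v=-\sigma\ln2+o(1)$, uniformly on the support of $\mu$. For each fixed $d$ its integral in \eqref{key} is $o(1)$, by Proposition \ref{occupation}. So it attains the lower bound.

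With $\beta=-\ln2$, the integral is non-positive for every strategy, and is $o(1)$ for the reversed steering strategy. This gives the corresponding result for $w_k(n)$.

Finally, $t(N)=(1+o(1))\,2(\ln n)/k^2$ and $\theta(N)=2(\ln n)/(k+\ln2)+o(1)$. Both $t\,\partial_t\Psi_\beta$ and $\partial_\theta\Psi_\beta$ are bounded for $t\geq\delta$, so these substitutions change $\Psi_\beta$ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The limits exist by Proposition \ref{limit}. Theorem \ref{window} is uniform in $n$, so we may first let $n\to\infty$. As $t\to\infty$, the function $\Psi_\beta$ tends uniformly to $\beta/(e^\beta-1)$. This is $\ln2$ for $\beta=\ln2$, and $2\ln2$ for $\beta=-\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
For such a strategy, $\eta(M)$ has a limit as $M\to\infty$. Take $h$ to be this limit, and take $\beta=0$. Then $v=o(1)$ on the support of $\mu$, so the integral in \eqref{key} is $o(1)$ for each $d$. Since $t(N)\to\infty$, we have $\Psi_0(t(N),\theta(N))\to1$.
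\end{proof}

\begin{proof}[Proof of Theorem \ref{seats}]
Take $h=\frac12\ln2$ and $\beta=\ln2$, so that $\beta+\sigma v=|v+\beta\sigma|$. By \eqref{key} and the hypotheses,
$$\lim_{d\to\infty}\limsup_{k\to\infty}\int|v+\beta\sigma|\,|\partial_\theta\psi_d|\,d\mu=0.$$
Fix $\eps$. By parts 2 and 3 of Proposition \ref{tests}, for large $d$ the factor $|\partial_\theta\psi_d|$ has a positive lower bound outside $B_\eps$ that depends only on $\eps$. The integral of $|v+\beta\sigma|$ outside $B_\eps$ therefore tends to $0$. Using Proposition \ref{occupation} on $B_\eps$, and then letting $\eps\to0$, we find that
$$\int|v+\beta\sigma|e^{-t}\,d\mu\to0.$$
In this averaged sense, every asymptotically optimal strategy agrees with the steering strategy.

Apply Proposition \ref{ito} to $e^{-\gamma_jt}\phi_j$ and to $e^{-\gamma_jt}\chi_j$. In each case the integrand is $O(|v+\beta\sigma|e^{-t})$, and the initial term tends to $0$ because $t(N)\to\infty$. Hence $\E\phi_j(A/m)\to0$ and $\E\chi_j(A/m)\to0$. By part 1 of Proposition \ref{tests}, $A/m$ converges in distribution on the circle to the density $\rho_{\ln2}(x)=4^{\|x\|}\ln2$.

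Now let $a\to\infty$ with $a/k\to x$. Proposition \ref{regular} gives
$$\limsup_{k\to\infty}\big|mL_a-\E f_d(A/m-x)\big|\leq C_\delta\int_0^1\|y\|^{1/3}f_d(y)\,dy.$$
The expectation converges to $\int_0^1f_d(y-x)\rho_{\ln2}(y)\,dy$. Letting $d\to\infty$ shows that $mL_a\to\rho_{\ln2}(x)$, as required.
\end{proof}

\section{Possible directions for future research}

\subsection{Small circles}

Our results do not identify the exact optimal guesses for any given $k\geq2$. If $X$ always guesses a fixed distance from an end, the resulting linear version of \eqref{bellman} has formal solutions of order $n^{2z-1}$ with $z^k=1$. Some oscillating solution grows precisely when $k\geq7$. This suggests that guessing near an end stops being optimal at seven opponents, or slightly earlier, but we have not proved it. Related exponents cause the phase transitions in \cite{J}.

\subsection{Several exploitative players}

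By Theorem \ref{seats}, an exploitative player moves risk towards the opposite side of the circle. Two such players should therefore help each other if they sit close together, and work against each other if they sit far apart. It would be interesting to find their equilibrium losing probabilities as functions of the angle between their seats.

\end{document}
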